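\documentclass[11pt]{article}

\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newenvironment{proof}{\par\noindent{\it Proof:\/} }{\hfill{\it Q.E.D.}\par\medskip}

\begin{document}

\title{\Large \bf A Direct Proof of the Hybrid Control Synthesis Conditions for Switched LPV Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives an elementary proof of F.~Wu's synthesis theorem for switched linear parameter-varying (LPV) systems with hysteresis switching and controller state reset.
The theorem states that four linear matrix inequalities (LMIs) guarantee stability and an ${\cal L}_2$-gain bound under output feedback.
Its setting is unchanged: a compact parameter set, bounded parameter rates, chatter-free switching, and the usual rank and zero-feedthrough assumptions.
We write the controller so that the dissipation rate is exactly the sum of the quadratic forms of the two projected LMIs, each evaluated at one vector.
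The drop in the Lyapunov function at a switch is the quadratic form of the boundary LMI at a third vector.
The proof needs no elimination lemma, bounded real lemma, Schur complement or Riccati inequality, and it covers the controller and reset matrices of the original paper.
A similar calculation gives a closed-form reset, which is the identity for the parameterization used in that paper's active magnetic bearing (AMB) example.
\end{abstract}

{\bf Keywords:} Switched LPV systems, output feedback, controller state reset, hysteresis, dissipation inequality.

\section{Introduction}
\label{sec:intro}

A plant with a wide operating range is often controlled by switching among several LPV controllers.
Stability can then be certified by multiple Lyapunov functions, provided that the active function does not increase at a switch \cite{Bra98}.
For output feedback with hysteresis switching, this boundary condition is in general non-convex \cite{LuW04}.
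Resetting the controller state supplies additional freedom \cite{HesM02}, and it leads to convex synthesis under average dwell-time switching \cite{YuaW15,WuY26}.
Wu \cite[Theorem~1]{Wu26} obtained the corresponding result for LPV systems with hysteresis switching.

The proof in \cite{Wu26} starts from a bounded real inequality for the closed loop.
It builds a Lyapunov matrix from a factorization of $I-RS$, where $R$ and $S$ are the LMI variables, and removes the controller with the elimination lemma \cite{GahA94}.
The boundary condition is treated by a Schur complement and a congruence transformation, and the controller gains are taken from earlier work, notably \cite{WuYPB96}.
The main difficulty, which is to obtain a controller from the two projected LMIs, is thus left to cited results.

Related proofs use similar tools.
For stabilization of impulsive systems, Holicki and Scherer \cite{HolS19} use the linearizing change of variables (see \cite{MasOS98,SchGC97}), and reach projected LMIs through the elimination lemma and a continuous selection theorem.
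Change of variables and elimination are compared in \cite{HeXWZ20} for discrete-time switched systems with resets.
Without switching, one can also verify explicit gains by converting the projected LMIs to Riccati-type inequalities and decoupling the closed-loop inequality \cite{Gah96,WuYPB96}.

In this paper we prove the theorem of \cite{Wu26} by applying its LMIs, as they stand, to closed-loop signals.
A projected LMI gives information only about vectors in a certain kernel.
We therefore let the controller compute an estimate of the disturbance that reproduces the current measurement exactly.
The estimation errors then lie in one of the two kernels at all times, and the control input is chosen to place a second vector in the other.
What remains is to differentiate one quadratic function.

The controller is not new, and the contribution is its verification.
The coordinates used below are those behind the congruence transformation of \cite{SchGC97}.
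The algebraic equations in the controller are signal versions of the linear matrix equations of \cite{Gah96,ApkA98}.
Worst-case disturbances compatible with the measurements are familiar from the game approach to ${\cal H}_\infty$ control \cite{BasB95}, and the last step of the proof is the usual dissipation argument \cite{Wil72}.

We write $(a,b,c)$ for the column vector formed by stacking $a$, $b$ and $c$.
The Euclidean and ${\cal L}_2$ norms are $\|\cdot\|$ and $\|\cdot\|_2$.
Inequalities between symmetric matrices refer to definiteness, and a superscript $+$ marks a value just after a switch.

Section \ref{sec:hyblpv} states the theorem and contains its entire proof.
Section \ref{sec:amb} derives a closed-form reset and applies it to the AMB design of \cite{Wu26}.
Section \ref{sec:conclusion} gives closing remarks.

\section{Hybrid LPV Control Synthesis}
\label{sec:hyblpv}

Let a compact set ${\cal P}\subset{\bf R}^s$ be covered by overlapping closed subsets ${\cal P}_1,\dots,{\cal P}_{N_p}$.
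The scheduling parameter $\rho(t)\in{\cal P}$ is absolutely continuous, and $\dot\rho$ lies in the box ${\cal V}=\prod_{k=1}^s[\underline{\nu}_k,\bar\nu_k]$.
Statements about time derivatives are understood almost everywhere.
In mode $i$ the plant is
\begin{equation}
\begin{bmatrix}\dot x\\ z\\ y\end{bmatrix}
=\begin{bmatrix}
A_i & B_{1,i} & B_{2,i}\\
C_{1,i} & D_{11,i} & D_{12,i}\\
C_{2,i} & D_{21,i} & D_{22,i}
\end{bmatrix}
\begin{bmatrix}x\\ w\\ u\end{bmatrix},
\label{eqn:plant}
\end{equation}
with state $x\in{\bf R}^n$, disturbance $w$, control $u$, controlled output $z$ and measurement $y$.
The matrices depend continuously on $\rho\in{\cal P}_i$, and this argument is usually suppressed.
As in \cite{Wu26}, we assume that on ${\cal P}_i$:
\begin{description}
\item[(A1)] $D_{12,i}$ has full column rank and $D_{21,i}$ has full row rank.
\item[(A2)] $D_{11,i}$ and $D_{22,i}$ vanish.
\end{description}
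Stabilizability and detectability are also assumed in \cite{Wu26}, but will not be needed.

Under hysteresis switching, mode $i$ is active only while $\rho\in{\cal P}_i$.
It gives way to mode $j$ when $\rho$ reaches the switching surface ${\cal S}_{ij}\subset{\cal P}_i\cap{\cal P}_j$.
As in \cite{Wu26}, the logic is taken to be chatter-free, meaning that a bounded time interval contains finitely many switches.
Since $\dot\rho$ is bounded, this is automatic when the surfaces for entering a mode are at positive distance from those for leaving it.

We seek a hybrid LPV controller of order $n$,
\begin{equation}
\begin{aligned}
\dot x_k&=A_{k,i}(\rho,\dot\rho)x_k+B_{k,i}(\rho)y,\qquad u=C_{k,i}(\rho)x_k+D_{k,i}(\rho)y,\\
x_k^+&=\Delta_{ij}(\rho)x_k\quad\mbox{at a switch from $i$ to $j$.}
\end{aligned}
\label{eqn:ctrl}
\end{equation}
The plant state does not jump.

Given symmetric $n\times n$ matrix functions $R_i(\rho),S_i(\rho)$ and a rate $\nu\in{\cal V}$, put $\dot R_i=\sum_k\nu_k\,\partial R_i/\partial\rho_k$, and define $\dot S_i$ in the same way.
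Along a trajectory we take $\nu=\dot\rho$.
The synthesis conditions involve the matrices
\begin{gather*}
\Psi_{R,i}=\begin{bmatrix}
A_iR_i+R_iA_i^T-\dot R_i & R_iC_{1,i}^T & B_{1,i}\\
C_{1,i}R_i & -\gamma_iI & 0\\
B_{1,i}^T & 0 & -\gamma_iI
\end{bmatrix},\qquad
\Gamma_i=\begin{bmatrix}R_i & I\\ I & S_i\end{bmatrix},\\
\Psi_{S,i}=\begin{bmatrix}
A_i^TS_i+S_iA_i+\dot S_i & S_iB_{1,i} & C_{1,i}^T\\
B_{1,i}^TS_i & -\gamma_iI & 0\\
C_{1,i} & 0 & -\gamma_iI
\end{bmatrix},\qquad
J_{ij}=\begin{bmatrix}R_i & I\\ \hat\Delta_{ij} & S_j\end{bmatrix}.
\end{gather*}

\begin{thm}[Wu \cite{Wu26}]
\label{thm:main}
Let the plant (\ref{eqn:plant}) satisfy (A1) and (A2), with parameter trajectories and hysteresis switching as above.
Suppose that continuously differentiable symmetric matrix functions $R_i,S_i$ and numbers $\gamma_i>0$ satisfy, for all $\rho\in{\cal P}_i$ and all vertices $\nu$ of ${\cal V}$,
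\begin{align}
\Psi_{R,i}&<0\quad\mbox{on }\ \operatorname{Ker}\begin{bmatrix}B_{2,i}^T & D_{12,i}^T & 0\end{bmatrix},\label{eqn:lmi1}\\
\Psi_{S,i}&<0\quad\mbox{on }\ \operatorname{Ker}\begin{bmatrix}C_{2,i} & D_{21,i} & 0\end{bmatrix},\label{eqn:lmi2}\\
\Gamma_i&>0.\label{eqn:lmi3}
\end{align}
Suppose also that for each $\rho\in{\cal S}_{ij}$ a matrix $\hat\Delta_{ij}(\rho)$ satisfies
\begin{equation}
\begin{bmatrix}\Gamma_i & J_{ij}^T\\ J_{ij} & \Gamma_j\end{bmatrix}\geq0.
\label{eqn:lmi4}
\end{equation}
Then there is a controller (\ref{eqn:ctrl}) that makes the closed loop exponentially stable, uniformly over the parameter trajectories.
From zero initial state it achieves $\|z\|_2<\gamma\|w\|_2$ for every nonzero $w\in{\cal L}_2$, where $\gamma=\max_i\gamma_i$.
\end{thm}

\begin{proof}
Between switches we omit the mode index on matrices.

\smallskip\noindent{\it The controller.}
Denote the controller state by $p$; the vector $Rp$ will serve as an estimate of $x$.
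From $p$ and $y$, determine $u$ and three auxiliary signals $q,v,\mu$ by
\begin{align}
\gamma_iq&=C_1Rp+D_{12}u, & B_2^Tp+D_{12}^Tq&=0,\label{eqn:uq}\\
\gamma_iv&=B_1^Tp+D_{21}^T\mu, & C_2Rp+D_{21}v&=y.\label{eqn:vmu}
\end{align}
In each line, substituting the first equation into the second determines $u$ or $\mu$ uniquely, because $D_{12}^TD_{12}$ and $D_{21}D_{21}^T$ are invertible.
With $f=ARp+B_1v+B_2u$, let $p$ flow and jump according to
\begin{align}
\dot p+A^Tp+C_1^Tq+C_2^T\mu&=S\Big(\frac{d}{dt}(Rp)-f\Big),\label{eqn:flow}\\
(I-S_jR_j)p^+&=(\hat\Delta_{ij}-S_jR_i)p.\label{eqn:reset}
\end{align}
The coefficient of $\dot p$ in (\ref{eqn:flow}) is $I-SR$.
This matrix is invertible in every mode, since $\Gamma>0$ maps $(p,-Rp)$ to $(0,(I-SR)p)$.
The rate $\dot\rho$ enters only through $S\dot Rp$.
Hence (\ref{eqn:uq})--(\ref{eqn:reset}) is a controller of the form (\ref{eqn:ctrl}), with $A_k,B_k,C_k$ continuous and $D_k=0$.

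Put $e=x-Rp$ and $\eta=(p,e)$, and take the Lyapunov function
\[
V=\eta^T\Gamma\eta=2p^Tx-p^TRp+e^TSe.
\]

\smallskip\noindent{\it Between switches.}
Let $d=w-v$ and $h=C_1e/\gamma_i$.
By (\ref{eqn:uq}) and (\ref{eqn:vmu}), the three plant equations become
\[
\dot x=f+Ae+B_1d,\qquad z=\gamma_i(q+h),\qquad C_2e+D_{21}d=0.
\]
Thus $b=(e,d,h)$ lies in the kernel in (\ref{eqn:lmi2}).
By (\ref{eqn:uq}), $a=(p,q,v)$ lies in the kernel in (\ref{eqn:lmi1}).
Equation (\ref{eqn:flow}) now reads
\[
\dot p+S\dot e=S(Ae+B_1d)-A^Tp-C_1^Tq-C_2^T\mu,
\]
and therefore
\begin{align*}
\dot V&=2p^T\dot x-p^T\dot Rp+2e^T(\dot p+S\dot e)+e^T\dot Se\\
&=2p^Tf-p^T\dot Rp+2e^TS(Ae+B_1d)+e^T\dot Se
+2\big(p^TB_1d-\mu^TC_2e-q^TC_1e\big).
\end{align*}
Since $C_2e=-D_{21}d$, the last term equals $2\gamma_i(v^Td-q^Th)$ by (\ref{eqn:vmu}).
It cancels the cross terms of $\gamma_i^{-1}\|z\|^2-\gamma_i\|w\|^2=\gamma_i\|q+h\|^2-\gamma_i\|v+d\|^2$, so
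\begin{align}
\dot V+\gamma_i^{-1}\|z\|^2-\gamma_i\|w\|^2
&=\big[2p^Tf-p^T\dot Rp+\gamma_i\|q\|^2-\gamma_i\|v\|^2\big]\nonumber\\
&\quad+\big[2e^TS(Ae+B_1d)+e^T\dot Se+\gamma_i\|h\|^2-\gamma_i\|d\|^2\big]\nonumber\\
&=a^T\Psi_Ra+b^T\Psi_Sb.\label{eqn:identity}
\end{align}
For the last equality, expand the two forms and use $q^TC_1Rp=\gamma_i\|q\|^2+p^TB_2u$, which follows from (\ref{eqn:uq}), and $h^TC_1e=\gamma_i\|h\|^2$.

\smallskip\noindent{\it At a switch.}
When mode $i$ gives way to mode $j$, the vector $\eta=(p,x-R_ip)$ becomes $\eta^+=(p^+,x-R_jp^+)$.
By (\ref{eqn:reset}),
\begin{equation}
\Gamma_j\eta^+=\begin{bmatrix}x\\ S_jx+(I-S_jR_j)p^+\end{bmatrix}
=\begin{bmatrix}x\\ S_jx+(\hat\Delta_{ij}-S_jR_i)p\end{bmatrix}=J_{ij}\eta.
\label{eqn:match}
\end{equation}
Evaluating (\ref{eqn:lmi4}) at $(\eta,-\eta^+)$ therefore gives $0\leq V-2V^++V^+$, that is, $V^+\leq V$.

\smallskip\noindent{\it Stability and performance.}
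Conditions (\ref{eqn:lmi1}) and (\ref{eqn:lmi2}) are affine in $\nu$, so they hold on all of ${\cal V}$.
For each of them, the triples consisting of $\rho\in{\cal P}_i$, $\nu\in{\cal V}$ and a unit vector in the kernel form a compact set.
Hence there is one $\varepsilon>0$ for which (\ref{eqn:identity}) is at most
\[
-\varepsilon\big(\|a\|^2+\|b\|^2\big)\leq-\varepsilon\big(\|\eta\|^2+\tfrac12\|w\|^2\big).
\]
By (\ref{eqn:lmi3}) and compactness, $V$, $\|\eta\|^2$ and $\|(x,p)\|^2$ are within constant factors of one another.
As $\gamma_i\leq\gamma$, there is a constant $\lambda\in(0,\gamma)$ such that, between switches,
\[
\dot V+\lambda V+\gamma^{-1}\|z\|^2\leq(\gamma-\lambda)\|w\|^2.
\]
Since $V$ does not increase at switches, $w=0$ gives $V(t)\leq\exp(-\lambda t)V(0)$, which is exponential stability.
For zero initial state, integrating over $[0,T]$ and letting $T\to\infty$ gives $\|z\|_2^2\leq\gamma(\gamma-\lambda)\|w\|_2^2$.
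This is less than $\gamma^2\|w\|_2^2$ when $w\neq0$.
\end{proof}

The proof does not need the controller gains.
We write them out only to confirm that it covers the particular controller of \cite{Wu26}.
That paper uses
\begin{align*}
F&=-(D_{12}^TD_{12})^{-1}\big(\gamma_iB_2^TR^{-1}+D_{12}^TC_1\big),\\
L&=-\big(\gamma_iS^{-1}C_2^T+B_1D_{21}^T\big)(D_{21}D_{21}^T)^{-1}.
\end{align*}
Solving (\ref{eqn:uq}) and (\ref{eqn:vmu}) gives $u=FRp$ and $\mu=\gamma_i(D_{21}D_{21}^T)^{-1}r$, where $r=y-(C_2R+\gamma_i^{-1}D_{21}B_1^T)p$.
Hence $SB_1v+C_2^T\mu=\gamma_i^{-1}SB_1B_1^Tp-SLr$, and (\ref{eqn:flow}) becomes $(I-SR)\dot p=-Gp+SLy$ with
\begin{align*}
G&=A^T-S\dot R+S(A+B_2F+LC_2)R\\
&\quad+\gamma_i^{-1}S(B_1+LD_{21})B_1^T+\gamma_i^{-1}C_1^T(C_1+D_{12}F)R.
\end{align*}
Take any continuously differentiable square factors with $M_iN_i^T=I-R_iS_i$, and set $x_k=M_i^Tp$.
This change of state and its inverse are uniformly bounded, and it gives
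\begin{gather*}
A_k=-N^{-1}(G-N\dot M^T)M^{-T},\qquad B_k=N^{-1}SL,\qquad C_k=FRM^{-T},\\
D_k=0,\qquad\Delta_{ij}=N_j^{-1}(\hat\Delta_{ij}-S_jR_i)M_i^{-T}.
\end{gather*}
These are formulas (12)--(16) of \cite{Wu26}.
The conclusions of Theorem \ref{thm:main} thus hold for them, with any such factorization and any feasible $\hat\Delta_{ij}$.

The simplification comes from the constraint $C_2Rp+D_{21}v=y$.
With the customary disturbance estimate $\gamma_i^{-1}B_1^Tp$, the errors $(e,d)$ need not lie in the kernel, and (\ref{eqn:lmi2}) must first be converted to an inequality on the whole space.
The correction $\gamma_i^{-1}D_{21}^T\mu$ makes that conversion unnecessary, and (\ref{eqn:uq}) does the same for (\ref{eqn:lmi1}).

\section{AMB Control Case Study Revisited}
\label{sec:amb}

We now identify what the boundary condition requires of $R_i$ and $S_i$, and apply the answer to the parameterization chosen for the AMB system in \cite{Wu26}.

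\subsection{Boundary Condition Reduction}

For strict inequalities, the equivalence below is a special case of the elimination in \cite[Theorems~3 and~4]{HolS19}, with identity jump matrix and no jump input or output.
The coordinates of Section \ref{sec:hyblpv} give the non-strict version together with an explicit reset.

\begin{thm}
\label{thm:reset}
Fix $\rho\in{\cal S}_{ij}$ and let $\Gamma_i,\Gamma_j>0$.
Then (\ref{eqn:lmi4}) has a solution $\hat\Delta_{ij}$ if and only if $R_i\leq R_j$ and $S_j\leq S_i$.
In that case one solution is
\[
\hat\Delta_{ij}=S_jR_i+(I-S_jR_j)K,\qquad K=(I-S_iR_j)^{-1}(I-S_iR_i),
\]
for which the reset (\ref{eqn:reset}) is $p^+=Kp$.
\end{thm}

\begin{proof}
Evaluating (\ref{eqn:lmi4}) at $(\xi,0,-\xi,0)$ and $(0,\xi,0,-\xi)$, for $\xi\in{\bf R}^n$, gives the two inequalities.

Conversely, they imply that $\bar\Gamma=\left[\begin{smallmatrix}R_j&I\\ I&S_i\end{smallmatrix}\right]$ dominates both $\Gamma_i$ and $\Gamma_j$.
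In particular $\bar\Gamma>0$, so $I-S_iR_j$ is invertible.
Given any $\eta=(p,e)$, put $x=R_ip+e$ and $\eta^+=(Kp,x-R_jKp)$.
Then $J_{ij}\eta=\Gamma_j\eta^+$ by (\ref{eqn:match}).
Also $\Gamma_i\eta=\bar\Gamma\eta^+$, since both sides equal $(x,S_ix+(I-S_iR_i)p)$.
The quadratic form of (\ref{eqn:lmi4}) at an arbitrary vector $(\eta,\zeta)$ is therefore
\[
(\zeta+\eta^+)^T\Gamma_j(\zeta+\eta^+)+(\eta-\eta^+)^T\Gamma_i(\eta-\eta^+)
+(\eta^+)^T(2\bar\Gamma-\Gamma_i-\Gamma_j)\eta^+,
\]
and each term is nonnegative.
\end{proof}

\subsection{Hybrid LPV Controller Design with Constant $R_i$}

The AMB design in \cite[Section~3.2]{Wu26} covers the range of rotor speeds by overlapping intervals.
It takes $R_i$ constant on each interval so that the controller does not depend on $\dot\rho$.
Adjacent intervals have a switching surface in each direction, so Theorem \ref{thm:reset} gives $R_i\leq R_j\leq R_i$.
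All the $R_i$ are therefore equal, and $K=I$.

Consequently, whenever this parameterization satisfies the hypotheses of Theorem \ref{thm:main}, the same bound $\gamma$ is achieved with a controller state $p$ that never jumps.
The boundary conditions reduce to a common $R$ and $S_j\leq S_i$ on ${\cal S}_{ij}$, as in the convex special case of the reset-free design of \cite{LuW04}.
This observation concerns exact solutions of the LMIs; we have not repeated the gridded computations of \cite{Wu26}.

\section{Concluding Remarks}
\label{sec:conclusion}

The hybrid LPV synthesis theorem of \cite{Wu26} has been derived from the two identities (\ref{eqn:identity}) and (\ref{eqn:match}).
The coupling LMI supplies the Lyapunov function, the projected LMIs give its dissipation between switches, and the boundary LMI shows that it does not increase at a switch.

Assumption (A1) was used only to solve (\ref{eqn:uq}) and (\ref{eqn:vmu}).
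A natural next step is to find an equally direct argument for rank-deficient $D_{12,i}$ and $D_{21,i}$, a case outside the scope of \cite{Wu26} and of this paper.

\end{document}
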